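# The Exact Minimax Rate for Non-Crossing Quantile Process Regression, Attained by ReQU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a conditional quantile process under the check loss integrated over all quantile levels. We assume only that the quantile curves lie in a Hölder ball of order $s>0$ on $[0,1]^d$. The design is arbitrary, the response need not have a density, and no smoothness in the quantile level is required. We show that the minimax excess risk is of exact order $n^{-\min\{2s/(2s+d),\,s/d\}}$ for every $s$ and $d$, with no logarithmic factor even at the critical value $s=d/2$. The rate is attained by rectified quadratic unit (ReQU) networks of bounded depth whose quantile curves never cross. This improves the bound $(\log n)^2n^{-(s-1)/(d+s+2)}$ of Shen, Jiao, Lin, Horowitz and Huang. When the conditional density is bounded, the rate is $n^{-2s/(2s+d)}$ for every $s$.

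## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the nonseparable model
$$Y=f_0(X,U).\tag{1.1}$$
The predictor $X$ has an unknown law $\nu$ on $\mathcal X=[0,1]^d$. The disturbance $U$ is uniform on $(0,1)$ and independent of $X$, and $f_0(x,\cdot)$ is nondecreasing. Thus $f_0(x,\tau)$ is a conditional $\tau$-quantile of $Y$ given $X=x$, and $f_0$ is called the quantile regression process. An estimate of $f_0$ is *non-crossing* if it is also nondecreasing in $\tau$.

Shen et al. (2022) estimate $f_0$ by a ReQU network, trained with the check loss of Koenker and Bassett (1978) at random levels and with a penalty on negative $\tau$-derivatives. For $f_0$ of class $C^s$ in $(x,\tau)$, their main theorem bounds the expected excess risk by a multiple of
$$(\log n)^2\,n^{-(s-1)/(d+s+2)}.\tag{1.2}$$

Later work obtained faster rates under further conditions. For $K$ prescribed levels, Shen et al. (2025) prove the rate $K^2(\log n)^7n^{-2s/(2s+d)}$ under a local quadratic bound on the risk. Huang et al. (2026) treat a fixed number of uniformly separated quantile curves, and Kuang et al. (2026) analyse ReLU networks that take $\tau$ as an input.

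The closest result for the whole process is Corollary 4.2 of Chai, Fan and Gu (2026), which covers compositional models. For a process that is $s$-smooth in $(x,\tau)$ and has a bounded conditional density, it gives $n^{-2s/(2s+d+1)}$ up to logarithms. Their loss is the squared $L^2$ distance between conditional distribution functions, which is twice our excess risk for non-crossing estimates.

Pic et al. (2023) and Schmidt-Hieber and Zamolodtchikov (2024) derive minimax rates when smoothness is imposed on the conditional distribution function. Smooth quantile curves do not imply such smoothness, as the example $Y=g(X)$ shows. For minimax theory under general scoring rules, see Kunkel, Trabs and Gneiting (2026).

This paper makes four contributions.

1. We replace (1.2) by the exact minimax rate $n^{-\min\{2s/(2s+d),\,s/d\}}$, assuming smoothness in $x$ only. The lower bound holds within the jointly smooth class of Shen et al. (2022). For $s=2$ and $d=1$, the exponent rises from $1/5$ to $4/5$.
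2. For $s\ne d/2$, we show that empirical risk minimization over Hölder-constrained ReQU networks attains this rate. This holds with any penalty weight, and also under an exact non-crossing constraint. For low-dimensional designs, $d$ is replaced by the dimension of the support.
3. At $s=d/2$, where chaining loses a logarithm, we construct a non-crossing ReQU estimator with excess risk $O(n^{-1/2})$.
4. Under a bounded conditional density, we obtain $n^{-2s/(2s+d)}$ for all $s$. On Hölder classes this removes both the extra dimension and the logarithms from the bound of Chai, Fan and Gu (2026).

Section 2 defines the estimator and Section 3 states the main results. Sections 4 and 5 bound the stochastic and approximation errors. Section 6 treats the critical case, and Section 7 concludes. The proofs are in the Appendix.

## 2. Quantile process estimation with constrained ReQU networks

### 2.1. Integrated check loss and crossing penalty

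Let $\rho_\tau(v)=v\{\tau-I(v\le0)\}$ and $v_+=\max\{v,0\}$. Define
$$\mathcal R(f)=\int_0^1\mathbb E\rho_\tau(Y-f(X,\tau))\,d\tau,\qquad \mathcal R_n(f)=\frac1n\sum_{i=1}^n\int_0^1\rho_\tau(Y_i-f(X_i,\tau))\,d\tau .$$
The excess risk is $\mathcal E(f)=\mathcal R(f)-\mathcal R(f_0)$, and $\mathcal E_n(f)=\mathcal R_n(f)-\mathcal R_n(f_0)$ is its empirical version. Given $\lambda\ge0$ and a class $\mathcal F_n$ of networks bounded by $\mathcal B$, let $\hat f_n^\lambda$ minimize
$$\mathcal R_n(f)+\frac\lambda n\sum_{i=1}^n\int_0^1\{-\partial_\tau f(X_i,\tau)\}_+\,d\tau\tag{2.1}$$
over $\mathcal F_n$, up to an error $\mathcal B/n$.

The risk and the penalty are those of Shen et al. (2022). Their theorem attaches one random level to each observation, whereas (2.1) integrates over all levels. Their Algorithm 2, which redraws the levels at each step, is a stochastic gradient method for (2.1).

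### 2.2. ReQU network classes

Write $s=r+\beta$ with $r\in\mathbb N_0$ and $0<\beta\le1$. The Hölder norm $\|g\|_s$ of $g:\mathcal X\to\mathbb R$ is the larger of
$$\max_{|\alpha|\le r}\|\partial^\alpha g\|_\infty\quad\text{and}\quad\max_{|\alpha|=r}\sup_{x\ne x'}\frac{|\partial^\alpha g(x)-\partial^\alpha g(x')|}{\|x-x'\|_1^\beta}.$$
Let $\mathcal G(\mathcal B)$ be the set of measurable $f$ with $\|f(\cdot,\tau)\|_s\le\mathcal B$ for every $\tau$. Let $\mathcal Q(\mathcal B)$ be the set of its non-crossing members.

A ReQU network is a multilayer perceptron with activation $\sigma_2(v)=v_+^2$. Put $H(v)=c\int_0^vz_+^{r+1}(1-z)_+^{r+1}dz$, with $c$ chosen so that $H(1)=1$, and put $\phi(v)=H(v+1)-H(v)$. Let $\mathcal V_{m,N}$ be the linear span of
$$x^\alpha H(N\tau-l)\prod_{i=1}^d\phi(mx_i-k_i),\qquad|\alpha|\le r,\quad -1\le l\le N,\quad k\in\{0,\dots,m\}^d.$$
By Theorem 6 below, its members are ReQU networks of bounded depth with $O(Nm^d)$ nonzero parameters. Hence
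$$\mathcal C_{m,N}=\mathcal V_{m,N}\cap\mathcal Q(\mathcal B)$$
is a finite-dimensional convex set of non-crossing networks.

Let $\mathcal D_j$, $j\ge0$, be the nested partitions of $\mathcal X$ into dyadic cubes of side $2^{-j}$. Let $M_j$ be the number of cubes in $\mathcal D_j$ with positive $\nu$-mass. Lebesgue measure is written $|\cdot|$. Minimizers are chosen measurably, and expectations of suprema are outer expectations where needed.

## 3. Main results

We begin with a version of the decomposition of Shen et al. (2022). Because the comparison network is non-crossing, $\lambda$ does not appear in the bound.

**Lemma 1 (Decomposition).** For every non-crossing $f^*\in\mathcal F_n$,
$$\mathbb E\,\mathcal E(\hat f_n^\lambda)\le\mathbb E\sup_{f\in\mathcal F_n}\{\mathcal E(f)-2\mathcal E_n(f)\}+2\mathcal E(f^*)+2\mathcal B/n.$$

### 3.1. Excess risk bounds

**Assumption 1.** $f_0\in\mathcal Q(B)$ for some $s>0$ and $B>0$.

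**Assumption 2.** There are $A_0\ge1$ and $0<d_*\le d$ such that $M_j\le A_02^{jd_*}$ for all $j$.

Assumption 1 holds whenever $\|f_0\|_{C^s}\le B$ in the sense of Shen et al. (2022). It also allows atoms and gaps in the conditional law. Assumption 2 holds for every design with $d_*=d$ and $A_0=1$.

Constants $C$ depend only on $s,d,d_*,A_0$, and $C_1=C_1(s,d)\ge1$ is the constant of Theorem 6. Put
$$r_n(d_*)=n^{-\min\{2s/(2s+d_*),\;s/d_*\}}.$$

**Theorem 1 (Upper bound).** Let Assumptions 1 and 2 hold, with $n\ge2$ and $\mathcal B\ge C_1B$. Take integers $N\ge r_n(d_*)^{-1/2}$ and $m\ge N^{3/s}$.

(a) Let $\mathcal F_n$ be any class of ReQU networks with $\mathcal C_{m,N}\subset\mathcal F_n\subset\mathcal G(\mathcal B)$. For every $\lambda\ge0$,
$$\mathbb E\{\mathcal R(\hat f_n^\lambda)-\mathcal R(f_0)\}\le\begin{cases}C\mathcal B\,r_n(d_*),&s\ne d_*/2,\\ C\mathcal B\,n^{-1/2}\log n,&s=d_*/2.\end{cases}$$

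(b) If $d_*=d$ and $s=d/2$, the network $\check f_n\in\mathcal C_{m,N}$ of Algorithm 1 satisfies
$$\mathbb E\{\mathcal R(\check f_n)-\mathcal R(f_0)\}\le C\mathcal B\,n^{-1/2}.$$

In (a), $\mathcal F_n$ may consist of all Hölder-constrained ReQU networks of a sufficiently large depth and size. The bound does not grow with either quantity. The choice $\mathcal F_n=\mathcal C_{m,N}$ makes (2.1) a convex problem with an exactly non-crossing solution. For $d_*=d$, the smallest admissible $N$ and $m$ give $O(n^2)$ parameters.

Integration over $\tau$ is what makes rates faster than $n^{-1/2}$ possible here. At the single level $\tau=1/2$, the two laws with $Y\in\{-B,B\}$ and $P(Y=B)=1/2\pm n^{-1/2}/4$ already force an excess risk of order $n^{-1/2}$.

A bound on the conditional density eliminates the slower regime $n^{-s/d_*}$.

**Theorem 2 (Bounded density).** Let Assumptions 1 and 2 hold, with $\mathcal B\ge C_1B$. Suppose that $f_0(x,U)$ has a density bounded by $\Lambda$ for every $x$. Let $m$ be the least power of two with $m\ge n^{1/(2s+d_*)}$, let $N=\max\{2,\lfloor m^s/(2\Lambda\mathcal B)\rfloor\}$, and let $\mathcal F_n=\mathcal C_{m,N}$. Then
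$$\mathbb E\,\mathcal E(\hat f_n^\lambda)\le C\mathcal B(1+\Lambda\mathcal B)^2\,n^{-2s/(2s+d_*)}.$$

**Theorem 3 (Lower bound).** Let $\nu$ be uniform. There is $c=c(s,d)>0$ such that every estimator $\hat f$ satisfies
$$\sup_{f_0\in\mathcal Q(B)}\mathbb E\,\mathcal E(\hat f)\ge cB\,r_n(d).$$
The supremum may be restricted to infinitely differentiable $f_0$ that are strictly increasing in $\tau$ and, for integer $s$, satisfy $\|f_0\|_{C^s}\le B$.

On the subclass with density at most $1/(cB)$ and $\partial_\tau f_0\le B$, the maximal expected excess risk is at least $cBn^{-2s/(2s+d)}$. On the same subclass, the maximal mean integrated squared error is at least $cB^2n^{-2s/(2s+d)}$.

Theorems 1 and 3 give, for all $s>0$ and $d\ge1$,
$$\boxed{\ \inf_{\hat f}\ \sup_{\nu}\ \sup_{f_0\in\mathcal Q(B)}\mathbb E\{\mathcal R(\hat f)-\mathcal R(f_0)\}\ \asymp\ B\,n^{-\min\{2s/(2s+d),\;s/d\}}.\ }$$

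### 3.2. Estimation error bound

To pass from excess risk to estimation error, Shen et al. (2022, Assumption 2) require $P\{Y\le f_0(x,\tau)+\delta\mid X=x\}-\tau\ge k\delta$ for $0\le\delta\le K$ and almost every $\tau$. The left side is at most $1-\tau$, so this cannot hold near $\tau=1$. Lipschitz continuity in $\tau$, which their setting already provides, is enough. Let $\|\cdot\|_2$ be the norm of $L^2(\nu\otimes d\tau)$.

**Lemma 2 (Self-calibration).** If $f$ and $f_0$ are bounded by $\mathcal B$ and $\mathcal B'$-Lipschitz in $\tau$, then $\|f-f_0\|_2^2\le64\max\{\mathcal B,\mathcal B'\}\,\mathcal E(f)$.

**Theorem 4.** Suppose also that $f_0$ is $L$-Lipschitz in $\tau$. Add to each network class the constraint $|\partial_\tau f|\le\mathcal B'$, where $\mathcal B'\ge C_1(L+B)$. Then Theorems 1 and 2 remain valid. Their bounds, multiplied by $64\max\{\mathcal B,\mathcal B'\}$, also bound the mean integrated squared error of the respective estimators.

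By Theorem 3, for $d_*=d$ this rate is optimal when $s\ge d/2$, and for every $s$ when the density is bounded. We do not claim that Theorem 4 is sharp in the remaining case.

## 4. Stochastic error

For bounded measurable functions $a,b$ on $(0,1)$, put
$$D_+(a,b)=\iint_{\tau<u}\{a(\tau)-b(u)\}_+\,du\,d\tau,\qquad D(a,b)=D_+(a,b)+D_+(b,a).$$

**Lemma 3.** Let $b$ be nondecreasing and $|a|,|b|\le\mathcal B$. Extend $b$ by $-\mathcal B$ on $(-\infty,0]$ and by $\mathcal B$ on $[1,\infty)$. Let $t\ge0$.

(i) For bounded $f$, $\mathcal E(f)=\int D(f(x,\cdot),f_0(x,\cdot))\,d\nu(x)$.

(ii) If $a$ is nondecreasing, then $D(a,b)=\frac12\int(F_a-F_b)^2dy$, where $F_a$ is the distribution function of $a(U)$.

(iii) $t\int_0^1|a-b|\,d\tau\le D(a,b)+4\mathcal Bt^2$.

(iv) If $b(\tau-t)\le a(\tau)\le b(\tau+t)$ for all $\tau$, then $D(a,b)\le4\mathcal Bt^2$.

Parts (i) and (ii) are the known link between the check loss and the continuous ranked probability score (Gneiting and Ranjan, 2011). Part (iii) gives curvature without any density condition, but only in $L^1$. We therefore bound the empirical process by a weighted $L^1$ norm whose weight does not depend on $\tau$. The weight is built from the Christoffel function, a device familiar from weighted least squares (Cohen and Migliorati, 2017). Below, $P$ and $P_n$ denote the true and empirical laws.

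**Lemma 4 (Polynomial increments).** Let $r'=r+d(2r+3)$. For each $j$ there is a random function $T_j\ge0$ on $\mathcal X$ with $\mathbb E\int T_j^2d\nu\le CM_j/n$ and the following property. Almost surely, for all $\tau$ and all $g,g'$ that are polynomials of degree at most $r'$ on each cube of $\mathcal D_j$,
$$\big|(P_n-P)\{\rho_\tau(Y-g(X))-\rho_\tau(Y-g'(X))\}\big|\le\int T_j|g-g'|\,d\nu .$$

**Theorem 5 (Stochastic error).** Let $f_0\in\mathcal Q(\mathcal B)$.

(a) For all integers $0\le j\le J$,
$$\mathbb E\sup_{f\in\mathcal G(\mathcal B)}\{\mathcal E(f)-2\mathcal E_n(f)\}\le C\mathcal B\Big\{2^{-2js}+\frac{M_j}n+\sum_{i=j+1}^J2^{-is}\sqrt{\frac{M_i}n}+2^{-Js}\Big\}.$$

(b) If $m=2^j$, then for every $f^*\in\mathcal C_{m,N}$,
$$\mathbb E\sup_{f\in\mathcal C_{m,N}}\{\mathcal E(f)-2\mathcal E_n(f)\}\le C\mathcal BM_j/n+\mathcal E(f^*).$$

## 5. Approximation error

We approximate $f_0$ by a network that is exactly non-crossing. No derivative of $f_0$ in $\tau$ has to be approximated, so no order of smoothness is lost.

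**Theorem 6 (Non-crossing approximation).** There is $C_1=C_1(s,d)\ge1$ such that every member of $\mathcal V_{m,N}$ is a ReQU network of depth at most $C_1$, with at most $C_1Nm^d$ neurons and nonzero parameters.

Let Assumption 1 hold, with $\mathcal B\ge C_1B$ and $N\ge2$. Suppose that either

(a) $m^s\ge N^3$, or

(b) the density of $f_0(x,U)$ is bounded by $\Lambda$ for every $x$, and $m^s\ge2\Lambda\mathcal BN$.

Then some $f^*\in\mathcal C_{m,N}$ satisfies $\mathcal E(f^*)\le16\mathcal B/N^2$. If $f_0$ is $L$-Lipschitz in $\tau$, then also $\partial_\tau f^*\le C_1(L+B)$.

## 6. Training at the critical smoothness

When $s=d/2$, each of the roughly $\log n$ scales in Theorem 5(a) contributes $n^{-1/2}$. To avoid summing these contributions, we first build a pilot estimate from local sign fits and then train the network on it. The fits are related to regression depth (Rousseeuw and Hubert, 1999) and to multiscale sign criteria (Dümbgen and Kovac, 2009).

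Put $\delta_j=\mathcal Bd^s2^{-js}$. For a dyadic cube $Q$, let $\mathcal A_Q$ consist of the sets $\{x\in Q:p(x)>0\}$, where $p$ is a polynomial of degree at most $r$. Suppose $Q$ contains $n_Q\ge1$ observations, with empirical law $\mathbb P_Q$. Define
$$S_Q(f)=\sup_{A\in\mathcal A_Q,\ \tau}\frac{\max\big\{\mathbb P_Q[I_A\{I(Y<f(X,\tau))-\tau\}],\ \mathbb P_Q[I_A\{\tau-I(Y\le f(X,\tau))\}]\big\}}{\{\mathbb P_Q(A)+n_Q^{-2/3}\}^{1/4}}.$$

**Algorithm 1.** Split the sample into two parts of size $\lfloor n/2\rfloor$. Let $J$ be the least integer with $2^{Jd}\ge n$.

1. For each $Q\in\mathcal D_j$ with $1\le j\le J$, use the first part to choose $\hat f_Q$ minimizing $S_Q$ over $\mathcal Q(\mathcal B)$ up to $n_Q^{-1/2}$. Put $\hat f_Q=0$ if $n_Q=0$. Let $\hat f^{(j)}$ equal $\hat f_Q$ on $Q$.
2. Put $\tilde f^{(0)}=0$ and $c_j=5(\delta_{j-1}-\delta_j)$. Define pointwise
$$\tilde f^{(j)}=\operatorname{median}\{\tilde f^{(j-1)}-c_j,\ \hat f^{(j)},\ \tilde f^{(j-1)}+c_j\},\qquad\tilde f=\tilde f^{(J)}.$$
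3. Let $\check f_n$ minimize over $\mathcal C_{m,N}$, up to $\mathcal B/n$, the average of $D(f(X_i,\cdot),\tilde f(X_i,\cdot))$ over the second part.

The median is nondecreasing in each argument and lies between $\tilde f^{(j-1)}$ and $\hat f^{(j)}$. Hence the pilot $\tilde f$ is non-crossing and bounded by $\mathcal B$. Three lemmas control its risk.

**Lemma 5 (Local fits).** Let $f_0\in\mathcal Q(\mathcal B)$, $Q\in\mathcal D_j$ and $0<\tau<\tau+t<1$. Then
$$\mathbb E\,\nu\{x\in Q:\hat f_Q(x,\tau)>f_0(x,\tau+t)+4\delta_j\}\le C\nu(Q)^{1/3}(nt^2)^{-2/3}.$$

**Lemma 6 (Localization).** Let $a,b$ be bounded and nondecreasing, let $\Delta=(a-b)_+$, and let $0<\theta\le1/2$. Then, with a universal constant $C$,
$$D_+(a,b)\le\frac C\theta\iint_{\tau<u}\Delta(\tau)\,I\{b(u)\le b(\tau)+\theta\Delta(\tau)\}\,du\,d\tau.$$

**Lemma 7 (Pilot).** If $s=d/2$ and $f_0\in\mathcal Q(\mathcal B)$, then $\mathbb E\,\mathcal E(\tilde f)\le C\mathcal Bn^{-1/2}$.

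Lemma 6 lets us charge the error at each $(x,\tau)$ to a single scale. The cubes on which the charge has a given size satisfy a Carleson packing condition, and this removes the logarithm.

## 7. Conclusion

Smoothness of the quantile curves in the predictors determines the minimax excess risk of the whole quantile process. The quantile level adds no dimension, and non-crossing can be enforced exactly at no cost in rate. For $s<d/2$ the rate $n^{-s/d}$ is unavoidable over the full class, while a bounded density restores $n^{-2s/(2s+d)}$.

Our estimators use $s$ and an upper bound on $B$, and we make no claim that Algorithm 1 is computationally efficient. Adaptation to these quantities and unbounded responses are left for further work.

## Appendix A. Proofs

The check loss is positively homogeneous, so we take $\mathcal B=1$ in the proofs of Theorems 1 and 5 and Lemmas 5 and 7. Let $\Pi_jg$ equal, on each $Q\in\mathcal D_j$, the Taylor polynomial of $g$ of degree $r$ at the centre of $Q$. Taylor's formula gives
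$$\|g-\Pi_jg\|_\infty\le\delta_j\|g\|_s,\qquad\delta_j=d^s2^{-js}.\tag{A.1}$$
In proofs about Algorithm 1, $n$ denotes the size of each part of the sample. This changes only constants.

### Proof of Lemma 1

The penalty is nonnegative and vanishes at $f^*$, so $\mathcal E_n(\hat f_n^\lambda)\le\mathcal E_n(f^*)+\mathcal B/n$. Write $\mathcal E=(\mathcal E-2\mathcal E_n)+2\mathcal E_n$ at $\hat f_n^\lambda$ and take expectations. ∎

### Proof of Theorem 1

(a) Let $j$ and $J$ be the least integers with $2^j\ge n^{1/(2s+d_*)}$ and $2^J\ge n^{1/d_*}$. Lemma 1, Theorem 5(a) and Theorem 6(a) bound the expected excess risk by
$$C\Big\{r_n(d_*)+n^{-1/2}\sum_{i=j+1}^J2^{i(d_*/2-s)}\Big\}.$$
The last term is $O(n^{-2s/(2s+d_*)})$ if $s>d_*/2$. It is $O(n^{-s/d_*})$ if $s<d_*/2$, and $O(n^{-1/2}\log n)$ if $s=d_*/2$.

(b) Let $\nu_n$ be the empirical law of the predictors in the second part. Fix a measurable $g_0$ with $|g_0|\le1$. We claim that
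$$\mathbb E\sup_{\|g\|_s\le1}\{\nu(g-g_0)_+-12\,\nu_n(g-g_0)_+\}\le Cn^{-1/2}.\tag{A.2}$$

Put $\epsilon_i=2^{-i}$. Since $d/s=2$, Lemma 10 gives a uniform $\epsilon_i$-net $\mathcal N_i$ of the unit Hölder ball with $\log\#\mathcal N_i\le C\epsilon_i^{-2}$. Let
$$\xi_i=\max_{g'\in\mathcal N_i}(\nu-2\nu_n)\{g'-g_0>2\epsilon_i\}.$$
Every fixed set $A$ satisfies $\mathbb E\exp[n\{\nu(A)/2-\nu_n(A)\}]\le1$, because $1-e^{-1}\ge1/2$. Jensen's inequality therefore gives $\mathbb E\xi_i\le C/(n\epsilon_i^2)$.

For $v=g-g_0$, passing to the net gives $\nu\{v>3\epsilon_i\}\le2\nu_n\{v>\epsilon_i\}+\xi_i$. For every $i_0\ge0$ we also have
$$v_+\le3\epsilon_{i_0}+3\sum_{i=0}^{i_0}\epsilon_iI(v>3\epsilon_i),\qquad\sum_{i\ge0}\epsilon_iI(v>\epsilon_i)\le2v_+.$$
Hence $\nu v_+-12\nu_nv_+\le3\epsilon_{i_0}+3\sum_{i\le i_0}\epsilon_i\xi_i$. Choosing $\epsilon_{i_0}\asymp n^{-1/2}$ proves (A.2). A change of sign gives the same bound for $(g_0-g)_+$.

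Condition on the first part of the sample. Apply both bounds with $g_0=\tilde f(\cdot,u)$, and integrate over the two levels in the definition of $D$. With $f^*$ from Theorem 6(a), the definition of $\check f_n$ yields
$$\mathbb E\,\nu D(\check f_n,\tilde f)\le12\,\mathbb E\,\nu_nD(\check f_n,\tilde f)+Cn^{-1/2}\le12\,\mathbb E\,\nu D(f^*,\tilde f)+Cn^{-1/2}.$$
By Lemma 3(ii), $D(a,c)\le2D(a,b)+2D(b,c)$ for nondecreasing functions. Using this twice,
$$\mathbb E\,\mathcal E(\check f_n)\le C\{\mathcal E(f^*)+\mathbb E\,\mathcal E(\tilde f)+n^{-1/2}\}.$$
Theorem 6 and Lemma 7 bound the right side by $Cn^{-1/2}$. ∎

### Proof of Theorem 2

If $m^s<4\Lambda\mathcal B$, the claim follows from $\mathcal E\le2\mathcal B$. Otherwise $m^s/(4\Lambda\mathcal B)\le N\le m^s/(2\Lambda\mathcal B)$. Lemma 1, Theorem 5(b) and Theorem 6(b) then give the bound $C\mathcal B\{m^{d_*}/n+(\Lambda\mathcal B)^2m^{-2s}\}$. ∎

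### Proof of Theorem 3

Divide $\mathcal X$ into cubes of side $h$, where $1/h$ is an integer. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$ and $0\le\varphi\le1/2$. Let $\varphi_k$ be its copy rescaled to the $k$th cube. For $h^s\le\sigma\le1$ and $\omega_k\in\{0,1\}$, put
$$f_\omega(x,\tau)=aB\Big\{\sigma\tau+h^s\tau(1-\tau)\sum_k\omega_k\varphi_k(x)\Big\}.$$
For a small enough $a=a(s,d)>0$, these functions satisfy the stated smoothness bounds and $0<\partial_\tau f_\omega\le B$.

If $x$ lies in the $k$th cube, then $Y/(aB\sigma)=U+\gamma U(1-U)$ with $\gamma=h^s\omega_k\varphi_k(x)/\sigma\le1/2$. This variable has a density on $[0,1]$ lying between $1/(1+\gamma)$ and $1/(1-\gamma)$. Its $\chi^2$-divergence from the uniform law is at most $4\gamma^2\le h^{2s}/\sigma^2$.

Suppose that $nh^{d+2s}\le\sigma^2$. The Kullback–Leibler divergence of the sample law with $\omega_k=1$ from that with $\omega_k=0$, other coordinates being equal, is then at most 1. By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2), applied cube by cube in $L^1(dx\,d\tau)$, gives for every estimator
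$$\max_\omega\mathbb E\|\hat f-f_\omega\|_1\ge cBh^s.\tag{A.3}$$

Truncating $\hat f$ to $[-aB\sigma,aB\sigma]$ does not increase its excess risk. For the truncated estimator, integrate Lemma 3(iii) over $x$ and optimize in $t$. This gives $\mathcal E(\hat f)\ge\|\hat f-f_\omega\|_1^2/(16aB\sigma)$. By (A.3) and Jensen's inequality,
$$\max_\omega\mathbb E\,\mathcal E(\hat f)\ge cBh^{2s}/\sigma.$$

The choice $\sigma=h^s$, $1/h=\lceil n^{1/d}\rceil$ gives $cBn^{-s/d}$. The choice $\sigma=1$, $1/h=\lceil n^{1/(2s+d)}\rceil$ gives $cBn^{-2s/(2s+d)}$. In the second case the densities are at most $2/(aB)$, and (A.3) also gives the bound on squared error. ∎

### Proof of Lemma 2 and Theorem 4

Fix $x$. Write $a=f(x,\cdot)$, $b=f_0(x,\cdot)$, $\Delta=a-b$ and $K=8\max\{\mathcal B,\mathcal B'\}$. If $\Delta(\tau)\le K(1-\tau)$, then
$$\int_\tau^1\{a(\tau)-b(u)\}_+du\ge\int_0^{1-\tau}\{\Delta(\tau)-Kt\}_+dt=\frac{\Delta(\tau)_+^2}{2K}.$$

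Suppose this condition fails at some levels. Let $\tau_0$ be their infimum and put $z=1-\tau_0$. Then $z\le1/4$, and $\Delta(\tau_0)=Kz$ by continuity. As $\Delta$ is $K/4$-Lipschitz, it lies in $[3Kz/4,5Kz/4]$ on $[\tau_0-z,1)$. Thus $\int_{\tau_0}^1\Delta_+^2\le\frac{25}9\int_{\tau_0-z}^{\tau_0}\Delta_+^2$.

In either case $\int_0^1\Delta_+^2\le8KD_+(a,b)$. The negative part is symmetric, and integrating over $x$ proves Lemma 2.

The added constraint in Theorem 4 shrinks each class but retains the network $f^*$ of Theorem 6. The proofs of Theorems 1 and 2 therefore still apply, and Lemma 2 gives the error bound. ∎

### Proof of Lemma 3

The map $v\mapsto\mathbb E\rho_\tau(b(U)-v)$ has right derivative $F_b(v)-\tau$. Its increment from $b(\tau)$ to $v$ is therefore
$$e_\tau(v)=\int_\tau^1\{v-b(u)\}_+du+\int_0^\tau\{b(u)-v\}_+du.$$
This proves (i). For nondecreasing $a$,
$$D_+(a,b)=\int\big|\{(\tau,u):\tau<u,\ b(u)\le y<a(\tau)\}\big|\,dy=\tfrac12\int(F_b-F_a)_+^2dy,$$
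which proves (ii).

Put $w(\tau)=b(\tau+t)-b(\tau-t)$. Then $\int_0^1w=\int_{1-t}^{1+t}b-\int_{-t}^tb\le4\mathcal Bt$. For $b(\tau)\le v\le\mathcal B$ we have $e_\tau(v)\ge t\{v-b(\tau+t)\}_+$, where the right side is zero if $\tau+t\ge1$. Together with the symmetric bound, this gives $t|v-b(\tau)|\le e_\tau(v)+tw(\tau)$, and (iii) follows.

Finally, $b(\tau-t)\le v\le b(\tau+t)$ implies $e_\tau(v)\le tw(\tau)$, which gives (iv). ∎

### Proof of Lemma 4

Fix $Q\in\mathcal D_j$ with $\nu(Q)>0$. Let $\psi_1,\dots,\psi_q$ be an $L^2(\nu)$-orthonormal basis of $\{pI_Q:\deg p\le r'\}$, so that $q\le C$. By finite dimensionality, almost surely every polynomial that vanishes $\nu$-a.e. on $Q$ vanishes at all sample points in $Q$. Put
$$K_Q=\sum_k\psi_k^2,\qquad Z_Q^2=\sum_k\ \sup_{\tau,\ \deg p\le r'}\big|(P_n-P)[\psi_k(X)\{\tau-I(Y\le p(X))\}]\big|^2.$$
The sets $\{y\le p(x)\}$ form a VC class of bounded dimension. So the $k$th function class has polynomial uniform covering numbers relative to the envelope $|\psi_k|$. Lemma 8 gives $\mathbb EZ_Q^2\le C/n$.

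Now use the identity
$$\rho_\tau(y-g)-\rho_\tau(y-g')=(g'-g)\int_0^1\big[\tau-I\{y\le g'+z(g-g')\}\big]dz.$$
Expand $v=(g'-g)I_Q$ in the basis. By Cauchy–Schwarz, the contribution of $Q$ to the empirical process is at most $Z_Q\|v\|_{L^2(\nu)}$.

Cauchy–Schwarz also gives $|v|\le\|v\|_{L^2(\nu)}K_Q^{1/2}$. Multiplying by $|v|$ and integrating shows that $\|v\|_{L^2(\nu)}\le\int K_Q^{1/2}|v|\,d\nu$. Hence $T_j=\sum_QZ_QK_Q^{1/2}$ satisfies the stated inequality, and $\int T_j^2d\nu\le C\sum_QZ_Q^2$. ∎

### Proof of Theorem 5

Apply Lemma 3(iii) at each $x$ with $t=2T_j(x)$. For every $f$ bounded by 1,
$$2\iint T_j|f-f_0|\,d\tau\,d\nu\le\mathcal E(f)+16\int T_j^2d\nu.\tag{A.4}$$

(a) Let $\|g\|_s\le1$. Telescope along $\Pi_jg,\dots,\Pi_Jg,g$. Lemma 4, (A.1) and the Lipschitz property of $\rho_\tau$ give
$$\big|(P_n-P)\{\rho_\tau(Y-g)-\rho_\tau(Y-\Pi_jg)\}\big|\le R:=2\sum_{i=j+1}^J\delta_{i-1}\int T_i\,d\nu+2\delta_J.$$
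Use this for both $f(\cdot,\tau)$ and $f_0(\cdot,\tau)$. Compare their images under $\Pi_j$ by Lemma 4, and integrate over $\tau$. For all $f\in\mathcal G(1)$ we obtain
$$\mathcal E(f)-\mathcal E_n(f)\le\iint T_j|f-f_0|\,d\tau\,d\nu+2\delta_j\int T_j\,d\nu+2R.$$
By (A.4) and $4\delta_jT_j\le2\delta_j^2+2T_j^2$,
$$\mathcal E(f)-2\mathcal E_n(f)\le18\int T_j^2d\nu+2\delta_j^2+4R.$$
Take expectations, using $\mathbb E\int T_i\,d\nu\le C(M_i/n)^{1/2}$.

(b) For fixed $\tau$, members of $\mathcal V_{m,N}$ are polynomials of degree at most $r'$ on each cube of $\mathcal D_j$. Apply Lemma 4 to $f$ and $f^*$, and then apply (A.4) to each of them:
$$\mathcal E(f)-2\mathcal E_n(f)\le\mathcal E(f^*)+32\int T_j^2d\nu+2\{\mathcal E(f^*)-\mathcal E_n(f^*)\}.$$
The last term has mean zero. ∎

### Proof of Theorem 6

*Representation.* There are polynomials $q_1,q_2$ with $H(v)=q_1(v)\sigma_2(v)+q_2(v)\sigma_2(v-1)$. One ReQU layer with four neurons computes a product or the identity exactly (Shen et al., 2022, Section 5). So each spanning function of $\mathcal V_{m,N}$ is a network of bounded depth and size, and these networks can be placed in parallel.

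*Approximation in $x$.* The functions $\phi_k(x)=\prod_i\phi(mx_i-k_i)$ form a $C^{r+1}$ partition of unity on $\mathcal X$ with bounded overlap. They satisfy $|\partial^\alpha\phi_k|\le Cm^{|\alpha|}$ for $|\alpha|\le r+1$. Let $p_z$ be the Taylor polynomial of $g$ of degree $r$ at $z$, and put $\mathcal Tg=\sum_k\phi_kp_{k/m}$.

On the support of $\phi_k$ we have $|\partial^\alpha(p_{k/m}-g)|\le C\|g\|_sm^{|\alpha|-s}$ for $|\alpha|\le r$. Leibniz' rule gives
$$|\partial^\alpha(\mathcal Tg-g)|\le C\|g\|_sm^{|\alpha|-s},\qquad|\alpha|\le r.$$
The same rule, applied at $x$ to $\mathcal Tg-p_x=\sum_k\phi_k(p_{k/m}-p_x)$, gives $|\partial^\alpha\mathcal Tg(x)|\le C\|g\|_sm^{1-\beta}$ for $|\alpha|=r+1$.

The first bound controls the Hölder quotient at distances above $1/m$, and the second controls it at smaller distances. So, for some $C_2=C_2(s,d)\ge1$,
$$\|\mathcal Tg\|_s\le C_2\|g\|_s,\qquad\|\mathcal Tg-g\|_\infty\le C_2\|g\|_sm^{-s}.$$
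Put $\epsilon=C_2Bm^{-s}$ and take $C_1\ge2C_2\|H'\|_\infty$. Note that $\|H'\|_\infty\ge1$.

*Interpolation in $\tau$.* Given $g_1\le\dots\le g_{N-1}$, define
$$f^*(x,\tau)=g_1(x)+\sum_{l=1}^{N-2}H(N\tau-l)\{g_{l+1}(x)-g_l(x)\}.$$
This function is non-crossing. Each $f^*(\cdot,\tau)$ is a convex combination of those $g_l$ with $|l/N-\tau|\le1/N$. Moreover, $\partial_\tau f^*\le N\|H'\|_\infty\max_l(g_{l+1}-g_l)$.

In case (a), take $g_l=\mathcal Tf_0(\cdot,l/N)+2l\epsilon$. These functions are ordered and $\|g_l\|_s\le2C_2B$, so $f^*\in\mathcal C_{m,N}$. Also, $f^*$ is within $2N\epsilon\le\mathcal B/N^2$ of a function lying between $f_0(x,\tau-1/N)$ and $f_0(x,\tau+1/N)$. Lemma 3(iv) and the Lipschitz property of the loss give $\mathcal E(f^*)\le5\mathcal B/N^2$. If $f_0$ is $L$-Lipschitz in $\tau$, then $N(g_{l+1}-g_l)\le L+4N\epsilon\le L+C_2B$.

In case (b), take $g_l=\mathcal Tf_0(\cdot,l/N)$. The density bound gives $f_0(x,u+1/N)-f_0(x,u)\ge1/(\Lambda N)\ge2\epsilon$ whenever both levels lie in $(0,1)$. So the $g_l$ are ordered and $f^*\in\mathcal C_{m,N}$. With the extension used in Lemma 3, $f^*$ lies between $f_0(x,\tau-2/N)$ and $f_0(x,\tau+2/N)$. Lemma 3(iv) gives $\mathcal E(f^*)\le16\mathcal B/N^2$. If $f_0$ is $L$-Lipschitz in $\tau$, then $N(g_{l+1}-g_l)\le2L$. ∎

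### Proof of Lemma 5

We may assume $\nu(Q)>0$. Condition on $n_Q=q\ge1$. The pairs $(X_i,U_i)$ with $X_i\in Q$ are then independent, with the conditional law $P_Q$. The sets $G=A\times(0,u]$, with $A\in\mathcal A_Q$ and $0<u\le1$, form a VC class of bounded dimension. With $0/0=0$, put
$$W=\sup_G\frac{|\mathbb P_Q(G)-P_Q(G)|}{\{\mathbb P_Q(G)+P_Q(G)\}^{1/4}},\qquad V=1+q^{1/2}W.$$

For $z\ge1$, apply Lemma 9 for every $\gamma=2^{-k}$, $k\ge2$, with failure probability $\gamma e^{-z}$. For a given $G$, use the $\gamma$ lying between $1/16$ and $1/8$ of $\mathbb P_Q(G)+P_Q(G)$. Since $\gamma^{1/2}\log(1/\gamma)$ is bounded, $W\le C(z/q)^{1/2}$ with probability at least $1-e^{-z}$. Hence $\mathbb E(V^5\mid n_Q)\le C$.

For $A\in\mathcal A_Q$, write $a=\mathbb P_Q(A)$, $b=P_Q(A)$ and $\bar a=a+q^{-2/3}$. Young's inequality gives
$$a+b\le2a+W(a+b)^{1/4}\le2a+\tfrac14(a+b)+\tfrac34W^{4/3},$$
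so $a+b\le3V^2\bar a$. Since $P_Q(A\times(0,u])=ub$, it follows that for all $A$ and $u$,
$$\big|\mathbb P_Q[I_A\{I(U\le u)-u\}]\big|\le2W(a+b)^{1/4}\le3V^2q^{-1/2}\bar a^{1/4}.\tag{A.5}$$
Now $I\{Y<f_0(X,u)\}\le I(U\le u)\le I\{Y\le f_0(X,u)\}$. Therefore $S_Q(f_0)\le3V^2q^{-1/2}$, and so $S_Q(\hat f_Q)\le4V^2q^{-1/2}$.

Take
$$A=\{x\in Q:\Pi_j\hat f_Q(x,\tau)-\Pi_jf_0(x,\tau+t)>2\delta_j\}\in\mathcal A_Q.$$
By (A.1), $A$ contains the set in the lemma, and $\hat f_Q(\cdot,\tau)>f_0(\cdot,\tau+t)$ on $A$. So for $X\in A$, the event $U\le\tau+t$ implies $Y<\hat f_Q(X,\tau)$. Combining the bound on $S_Q(\hat f_Q)$ with (A.5) at $u=\tau+t$ gives $ta\le7V^2q^{-1/2}\bar a^{1/4}$.

Since $tq^{-2/3}\le q^{-1/2}\bar a^{1/4}$, we get $t\bar a^{3/4}\le8V^2q^{-1/2}$. Consequently
$$b\le3V^2\bar a\le48V^5(qt^2)^{-2/3}.$$
Including the case $n_Q=0$, we have $\mathbb E(b\mid n_Q)\le C\{(1+n_Q)t^2\}^{-2/3}$. As $n_Q$ is binomial, $\mathbb E(1+n_Q)^{-1}\le1/\{n\nu(Q)\}$. Apply Jensen's inequality and multiply by $\nu(Q)$. ∎

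### Proof of Lemma 6

Let $O_\tau$ be the open interval $(b(\tau),a(\tau))$, which is empty if $\Delta(\tau)=0$. For $\tau<u$ we have $\{a(\tau)-b(u)\}_+=|O_\tau\cap O_u|$. Since both $a$ and $b$ are nondecreasing, no $O_\tau$ contains the closure of a nonempty $O_u$.

For $k,l\in\mathbb Z$, define the bins
$$\Gamma_{k,l}=\{\tau:2^k\le\Delta(\tau)<2^{k+1},\ l\theta2^k\le b(\tau)<(l+1)\theta2^k\},\qquad\mu_{k,l}=|\Gamma_{k,l}|.$$
Pairs $\tau<u$ in a common bin show that the integral on the right of the lemma is at least $\frac12\sum2^k\mu_{k,l}^2$.

Call two bins *linked* if an interval from one meets an interval from the other. All intervals from a nonempty $\Gamma_{k,l}$ contain $z_2=(l+1)\theta2^k$, so their union is an interval $(z_1,z_3)$.

If $O_u$ meets this union, its closure contains one of $z_1,z_2,z_3$. Otherwise the closure would lie in $(z_1,z_2)$ or in $(z_2,z_3)$, and hence inside a single $O_\tau$. So if $u\in\Gamma_{k',l'}$, then $b(u)$ is within $2^{k'+1}$ of one of these three points. For each $k'$, the bin $\Gamma_{k,l}$ is therefore linked to at most $C/\theta$ bins $\Gamma_{k',l'}$.

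Summing over ordered linked pairs,
$$D_+(a,b)\le\sum2^{\min(k,k')+1}\mu_{k,l}\mu_{k',l'}\le\sum2^{-|k-k'|/2}\big(2^k\mu_{k,l}^2+2^{k'}\mu_{k',l'}^2\big)\le\frac C\theta\sum_{k,l}2^k\mu_{k,l}^2.$$
This proves the lemma. ∎

### Proof of Lemma 7

The reflection $(Y,U,\tau,f)\mapsto(-Y,1-U,1-\tau,-f)$ preserves the construction and exchanges the two halves of $D$. It therefore suffices to bound $\mathbb E\int D_+(\tilde f,f_0)\,d\nu$. Put $\eta=n^{-1/2}$ and $\theta=2^{-s}/10$. Fix $\tau$ and write
$$\Delta(x)=\{\tilde f(x,\tau)-f_0(x,\tau)\}_+,\qquad\pi(x,\delta)=\big|\{u\in(\tau,1):f_0(x,u)\le f_0(x,\tau)+\delta\}\big|.$$
By Lemma 6, it is enough to prove that, uniformly in $\tau$,
$$\mathbb E\int\Delta(x)\,\pi(x,\theta\Delta(x))\,d\nu(x)\le C\eta.\tag{A.6}$$

*Step 1: reduction to one scale.* Say that scale $j$ *fails* at $x$ if $\hat f^{(j)}(x,\tau)>f_0(x,\tau)+5\delta_j$. We have $\tilde f^{(0)}\le f_0+5\delta_0$ and $\tilde f^{(j)}\le\max\{\hat f^{(j)},\tilde f^{(j-1)}-c_j\}$. By induction, $\tilde f^{(j)}\le f_0+5\delta_j$ at $(x,\tau)$ as long as no scale up to $j$ has failed.

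If no scale fails, then $\Delta\le5\delta_J\le C\eta$. If $j$ is the first failing scale, then
$$\Delta\le5\delta_{j-1}+\sum_{i\ge j}c_i\le10\delta_{j-1}=\delta_j/\theta.$$
For $k\ge0$, define the deterministic sets
$$G_{j,k}=\{x:2^k\eta<\delta_j\pi(x,\delta_j)\le2^{k+1}\eta\}.$$
In both cases,
$$\Delta(x)\,\pi(x,\theta\Delta(x))\le C\eta+C\eta\sum_{k\ge0}2^k\sum_{j=1}^JI\{x\in G_{j,k},\ j\text{ fails at }x\}.$$

Put $t=2^k\eta/\delta_j$. If $x\in G_{j,k}$, then $\tau+t<1$ and $f_0(x,\tau+t)\le f_0(x,\tau)+\delta_j$. Failure at such an $x$ is therefore covered by Lemma 5. Because $2s=d$, we have $nt^2=4^k/(d^{2s}|Q|)$ for $Q\in\mathcal D_j$.

Let $\mathcal M_k$ be the collection, over all $1\le j\le J$, of cubes $Q\in\mathcal D_j$ that meet $G_{j,k}$. By Lemma 5, the left side of (A.6) is at most
$$C\eta+C\eta\sum_{k\ge0}2^{-k/3}\sum_{Q\in\mathcal M_k}\nu(Q)^{1/3}|Q|^{2/3}.\tag{A.7}$$

*Step 2: each cube of $\mathcal M_k$ contains a hole.* Choose an integer $\ell_1$ with $2^{\ell_1s}\ge8$. Choose an integer $\ell_2$ such that, for every dyadic cube $R$ and polynomial $p$ of degree at most $r$, the oscillation of $p$ on each subcube $\ell_2$ generations below $R$ is at most $\frac12\sup_R|p|$. This is possible by scaling and equivalence of norms. Put $\ell=\ell_1+\ell_2$.

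We claim that each $Q\in\mathcal M_k\cap\mathcal D_j$ contains a cube $E_Q\in\mathcal D_{j+\ell}$ that misses $G_{j',k}$ for all $j'\ge j+\ell$. Put $t'=2^{k+2}\eta/\delta_j$. Since $\delta_{j'}t'\le2^k\eta$ for these $j'$, it suffices to find a subcube on which $\pi(\cdot,\delta_{j+\ell})\le t'$. Any subcube will do if $\tau+t'\ge1$.

Otherwise let $w=f_0(\cdot,\tau+t')-f_0(\cdot,\tau)$, so that $w\ge0$ and $\|w\|_s\le2$. Pick $x'\in Q\cap G_{j,k}$. Since $t'>\pi(x',\delta_j)$, we have $w(x')>\delta_j$. Let $R\in\mathcal D_{j+\ell_1}$ contain $x'$, and let $p$ be the polynomial $\Pi_{j+\ell_1}w$ on $R$.

Suppose that every subcube of $R$ in $\mathcal D_{j+\ell}$ has a point where $w\le\delta_{j+\ell}$. By (A.1), $|p|\le3\delta_{j+\ell_1}$ at these points. The choice of $\ell_2$ then gives $\sup_R|p|\le6\delta_{j+\ell_1}$. Hence $w(x')\le8\delta_{j+\ell_1}\le\delta_j$, a contradiction.

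So $w>\delta_{j+\ell}$ throughout some subcube, and $\pi(\cdot,\delta_{j+\ell})\le t'$ there. This proves the claim.

*Step 3: packing.* A dyadic cube of generation at least $j+\ell$ that meets $E_Q$ lies inside $E_Q$, and so cannot belong to $\mathcal M_k$. Each point therefore lies in at most $\ell$ of the cubes $E_Q$, $Q\in\mathcal M_k$.

Let $\Psi(x)=\sup_{Q\ni x}\nu(Q)/|Q|$ be the dyadic maximal function. Summing over maximal cubes gives $|\{\Psi>z\}|\le1/z$, and so $\int_{\mathcal X}\Psi^{1/3}dx\le3/2$. It follows that
$$\sum_{Q\in\mathcal M_k}\nu(Q)^{1/3}|Q|^{2/3}\le2^{\ell d}\sum_{Q\in\mathcal M_k}\int_{E_Q}\Psi^{1/3}dx\le\tfrac32\,\ell\,2^{\ell d}.$$
This bound does not depend on $k$, $\tau$, $n$ or $\nu$. Inserting it in (A.7) proves (A.6). ∎

## Appendix B. Supporting lemmas

**Lemma 8** (van der Vaart and Wellner, 1996, Theorem 2.14.1). Let $\mathcal H$ be a suitably measurable class with envelope $F$. Suppose that, for every finitely supported law $\mu$ and every $0<\epsilon<1$, its $L^2(\mu)$ covering number at radius $\epsilon\|F\|_{L^2(\mu)}$ is at most $(K/\epsilon)^v$. Then
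$$\mathbb E\sup_{g\in\mathcal H}|(P_n-P)g|^2\le C(K,v)\,PF^2/n.$$

**Lemma 9** (Li, Long and Srinivasan, 2001). Consider a class of sets of VC dimension at most $v$, where $v\ge1$. Let $0<\gamma\le1/4$ and $0<\delta<1$. For a sample of size $q$, with probability at least $1-\delta$ every set $G$ in the class satisfies
$$\frac{|P_q(G)-P(G)|}{P_q(G)+P(G)+\gamma}\le C\Big\{\frac{v\log(1/\gamma)+\log(1/\delta)}{q\gamma}\Big\}^{1/2},$$
where $C$ is universal.

**Lemma 10** (Kolmogorov and Tikhomirov; see van der Vaart and Wellner, 1996, Theorem 2.7.1). For $0<\epsilon\le1$, the ball $\{g:\|g\|_s\le1\}$ has an $\epsilon$-net in the uniform norm with at most $\exp\{C(s,d)\,\epsilon^{-d/s}\}$ elements.
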